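# The Approximation Threshold for Balancing Picker Tours

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An online shopping service must divide its orders among $k$ pickers without splitting any order. Gollapudi, Kumar, Panigrahi and Panigrahy approximated the *total* tour length within a factor of 4 and asked for a provable algorithm that balances the tours. We determine what such an algorithm can achieve.

For orders of at most $r$ items, with $r\ge2$ fixed, and a common depot, we approximate the *longest* tour within $(\alpha+o(1))k^{1-1/r}$. Here $\alpha\le3/2$ is the approximation ratio for a single traveling salesperson tour in the store. For every fixed $k$, any smaller constant than $k^{1-1/r}$ is NP-hard to achieve, even on stars, grids and parallel aisles. We identify the exact threshold for all fixed $k$ and $r$ and every $\ell_p$ norm of the tour lengths. It is attained on unit stars, and up to an additive term on trees and planar stores. With a cap on the size of each pick-list and unrestricted order sizes, even the total length is NP-hard to approximate within $k-\varepsilon$.

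The hardness proofs use one external result, the sparsest cut gap from a 2026 OpenAI preprint, as stated by Bonnet. The Small-Set Expansion Hypothesis can be assumed in its place.

**KEYWORDS:** Order partitioning; Vehicle routing; Hardness of approximation; Covering designs

## 1 INTRODUCTION

When online orders are collected in a store, each order should be handled by one picker, so that it can be shipped without further sorting. The batch is finished when the last picker returns. This suggests the *max objective*: assign whole orders to $k$ pickers so that the longest tour is as short as possible.

Gollapudi et al. [10] introduced this problem together with the *sum objective*, for which they gave a 4-approximation. For the max objective they offered a heuristic and left a provable algorithm open. They also suspected that a cap on the size of each pick-list makes the problem hard to approximate, but did not prove it.

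If orders may be split, the max objective has a constant-factor approximation [7]. So the question is how well an efficient algorithm can group orders that share parts of the store.

**Our work.** In the worst case, such grouping cannot be done to any useful extent. The best strategy divides the store into zones and assigns zones to pickers by a fixed combinatorial design, ignoring which items are ordered together. Let orders have at most $r$ items, where $r\ge2$ is fixed, and let the pickers share a depot unless stated otherwise.

1. **The max objective.** We achieve the ratio $(\alpha+o(1))k^{1-1/r}$ (Theorem 4.1). Here $\alpha=3/2$ in general, $\alpha=1$ on trees and parallel aisles, and $\alpha=1+\varepsilon$ in planar stores. The ratio $k^{1-1/r}-\varepsilon$ is NP-hard in each of these classes (Theorem 5.1). Without a depot, the best ratio is still $\Theta(k^{1-1/r})$ (Theorems 4.3 and 5.1).

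2. **The exact threshold.** For fixed $k$, the threshold is a design constant $\rho_\infty(k,r)$ (Theorems 4.2 and 5.1). This holds on unit stars, and on trees and planar stores if a bounded number of extra trips to the depot is allowed. For two-item orders and $2,3,7,13$ pickers, the thresholds are $2,2,3,4$.

3. **Between sum and max.** For the $\ell_p$ norm of the tour lengths, the threshold in the same sense is $k^{1-1/p}$ when $p\le r$, and $(1+o(1))k^{1-1/r}$ when $p\ge r$. Thus the sum is the only $\ell_p$ objective with a ratio independent of $k$.

4. **Capped pick-lists.** Suppose each picker may take at most a $1/k$ share of the units ordered, and order sizes are unrestricted. Then the sum objective is NP-hard to approximate within $k-\varepsilon$ (Theorem 5.2).

All the lower bounds rest on Theorem 3.2, which we quote from recent preprints [5, 16] and do not reprove. They also follow from the Small-Set Expansion Hypothesis (SSEH) without those preprints (Remark 6.3).

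## 2 RELATED WORK

Min-max routing without order constraints has constant-factor approximations [2, 7]. We borrow the technique of cutting one long tour into arcs from Frederickson, Hecht and Kim [7]. Order batching in parallel-aisle warehouses is NP-hard to solve exactly [9]. On a star, our problem is load balancing with a coverage cost. Svitkina and Fleischer [20] proved strong lower bounds for general submodular load balancing, but these concern value oracles and do not apply to explicit orders. We know of no earlier hardness factor for order partitioning that grows with $k$.

Covering all small subsets by few large blocks is a classical subject [8, 15, 19, 21], and we claim no novelty for the design facts in Proposition 3.1. Such designs are used to partition the edges of a graph among machines [12]. Yakunin et al. [22] show that intersecting families give the optimal worst-case replication for that task. Their lower bounds exhibit graphs that have no good partition. Ours show that an almost perfect partition is hard to find even when it exists.

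The closest precedents for our reduction are gaps between graphs that almost split in two and graphs in which any two large sets are adjacent. Bansal and Khot [4] obtained a gap of this kind from a strengthened Unique Games Conjecture, and Manurangsi [13] obtained one from SSEH. Bonnet [5] used the hardness of sparsest cut [16] to rule out constant factors for treewidth and bisection. A large ratio between two small cuts does not suffice here, since a small cut adds little to any picker's load. We amplify the gap using Marton's coupling method [14]. The use of coordinate sums as witnesses against concentration in a product goes back at least to Alon, Boppana and Spencer [1].

## 3 PRELIMINARIES

### 3.1 Background and problem formulation

A *store* is a finite metric space with a depot $o$. An *order* is a set of at most $r$ locations, and a location that appears in some order is an *item*. A solution assigns each order to one of $k$ pickers. It gives each picker a tour through $o$ and all items in that picker's orders. Throughout, $k,r\ge2$.

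For $1\le p\le\infty$, the *$\ell_p$ cost* is the $\ell_p$ norm of the vector of tour lengths, and $\mathrm{OPT}_p$ is its minimum. The sum and max objectives are the cases $p=1$ and $p=\infty$.

Let $T^*$ be the length of a shortest tour through $o$ and all items. Let $D$ be the largest distance from $o$ to an item. The tours of any solution can be concatenated, so their lengths sum to at least $T^*$. By Hölder's inequality, and because the farthest item must be visited,

$$\mathrm{OPT}_p\ge k^{1/p-1}T^*,\qquad \mathrm{OPT}_p\ge2D.\tag{1}$$

We write $\alpha$ for a ratio within which such a single tour can be found in polynomial time. One may take:

- $\alpha=3/2$ in any store [6];
- $\alpha=1$ on trees and in *aisle stores*, which consist of parallel aisles joined by a front and a back cross aisle [18];
- $\alpha=1+\varepsilon$ in *planar stores*, meaning planar graphs [11] and the plane with Euclidean or Manhattan distance [3].

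A *grid store* has its items on a rectangle of $\mathbb Z^2$, with either of these distances. A *unit star* has the depot at its center and each item on its own spoke of length $1/2$. The shortest tour of $m$ items in a unit star has length $m$.

### 3.2 A general covering framework

A *scheme* is a probability distribution $\lambda$ on subsets of $[k]$ such that any $r$ sets in its support, not necessarily distinct, have a common element. Think of $\lambda(F)$ as the fraction of the store visited by exactly the pickers in $F$. The *load* of picker $i$ is $\lambda_i=\Pr_{F\sim\lambda}[i\in F]$. Define

$$\rho_p(k,r)=k^{1-1/p}\,\min_\lambda\|(\lambda_1,\dots,\lambda_k)\|_p .$$

The minimum exists because the schemes form a finite union of closed simplices.

**Proposition 3.1.**

(a) *If $p\le r$, then $\rho_p(k,r)=k^{1-1/p}$.*

(b) *If $p\ge r$, then $k^{1-1/r}\le\rho_p(k,r)\le\rho_\infty(k,r)$. For fixed $r$ and $k\to\infty$, $\rho_\infty(k,r)=(1+o(1))k^{1-1/r}$.*

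(c) *If $k\le r$, then $\rho_\infty(k,r)=k$. If $k=1+q+\dots+q^r$, where $q$ is $1$ or a prime power, then $\rho_\infty(k,r)=1+q+\dots+q^{r-1}$.*

### 3.3 The source of hardness

Let $\eta=1/40000$, and write $w(\partial T)$ for the weight of the edges leaving a vertex set $T$.

**Theorem 3.2** (OpenAI [16], as stated by Bonnet [5, Lemma 3]). *For every integer $H\ge1$ there are a constant $W$ and a polynomial-time reduction with the following properties. It maps a 3-CNF formula to a graph on $\nu\ge2$ vertices, with nonnegative rational edge weights $w$ of total at most $W$.*

- *If the formula is satisfiable, some set $S$ with $\eta\nu\le|S|\le(1-\eta)\nu$ has $w(\partial S)\le1$.*
- *Otherwise, every set $T$ has $w(\partial T)\ge H\,|T|(\nu-|T|)/\nu^2$.*

## 4 ALGORITHMS

The *zone algorithm* takes a scheme $\lambda$ as a parameter.

1. Compute a tour through $o$ and all items, of length $L\le\alpha T^*$.
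2. Cut it into half-open arcs, one of length $\lambda(F)L$ for each $F$ in the support of $\lambda$. Label that arc $F$.
3. Assign each order to a picker who belongs to the labels of all arcs that the order meets. Such a picker exists because the order meets at most $r$ arcs.
4. Picker $i$ makes one trip for each arc that has items and whose label contains $i$. The trip runs from $o$ to the arc's first item, along the arc to its last item, and back to $o$.

If $n_i$ sets in the support contain $i$, then picker $i$ walks at most

$$\lambda_iL+2n_iD.\tag{2}$$

For fixed $k$ we use an optimal scheme. For large $k$ we use a nearly optimal scheme in which every $n_i$ is small, so that the trips to the depot become negligible. The proofs appear in Section 6.

**Theorem 4.1.** *Fix $r$, and let $k$ be part of the input, in unary. The max objective can be approximated in polynomial time within $(\alpha+o(1))k^{1-1/r}$, where $o(1)$ tends to zero as $k\to\infty$.*

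**Theorem 4.2.** *Fix $k,r,p$ and $\varepsilon>0$. A solution of $\ell_p$ cost at most*

$$(\alpha\rho_p(k,r)+\varepsilon)\,\mathrm{OPT}_p+k2^kD$$

*can be found in polynomial time. On unit stars, the ratio $\rho_p(k,r)+\varepsilon$ can be achieved with no additive term.*

**Starting location.** The basic model of [10] has no depot, and a picker may start anywhere. We then separate the store into groups of nearby items and cut a tour of each group into arcs.

**Theorem 4.3.** *Without a depot, the max objective can be approximated in polynomial time within $34r\,k^{1-1/r}$.*

## 5 HARDNESS OF APPROXIMATION

The three theorems of this section are derived from Theorem 3.2, or alternatively from SSEH.

**Theorem 5.1.** *Fix $k,r,p$, $\varepsilon>0$ and $C\ge0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a solution of $\ell_p$ cost at most*

$$(\rho_p(k,r)-\varepsilon)\,\mathrm{OPT}_p+CD.$$

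*This holds separately for unit stars, aisle stores and grid stores. With $C=0$, it also holds without a depot.*

In the *capped problem*, orders have unrestricted size and may ask for several units of an item. All orders contain the same number of units, and the number of orders is a multiple of $k$. No picker may take more than a $1/k$ share of the units. The objective is the sum of the tour lengths.

Any equal division of the orders is feasible. Letting every picker follow one common tour then gives the ratio $\alpha k$, by (1). On trees, this is optimal.

**Theorem 5.2.** *For fixed $k$ and $\varepsilon>0$, the capped problem is NP-hard to approximate within $k-\varepsilon$, even on unit stars.*

Both results come from the following gap. The vertices of $X$ will become items. The vertices of $Z$, called *anchors*, will determine which items are ordered together.

**Theorem 5.3.** *Fix $k$ and $0<\varepsilon<1$. Given a bipartite graph with sides $X,Z$ of equal size $N$ and no isolated vertices, it is NP-hard to distinguish the following cases.*

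- **Yes.** *There are partitions $X=X_0\cup X_1\cup\dots\cup X_k$ and $Z=Z_1\cup\dots\cup Z_k$ with $|X_0|\le\varepsilon N$. For each $i\ge1$, we have $|X_i|\le|Z_i|=N/k$, and all neighbors of $Z_i$ lie in $X_0\cup X_i$.*
- **No.** *Any $A\subseteq X$ and $B\subseteq Z$ with $|A|,|B|\ge\varepsilon N$ are joined by an edge.*

In the reduction, an item is a list of $t$ edges of the graph from Theorem 3.2. An anchor specifies a list of $t$ vertices. They are adjacent if the anchor picks an endpoint of the item's edge in all but $u$ positions, where $u$ is a small multiple of $\sqrt t$.

A sparse cut $S$ separates this graph. The number of listed vertices in $S$ fluctuates on the scale $\sqrt t$, but differs by only $O(u)$ between a typical item and any of its anchors. If there is no sparse cut, the choice of endpoints can undo almost all the bias caused by restricting the item to a large set. The $u$ free positions absorb the rest.

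## 6 THEORETICAL ANALYSIS

### 6.1 Schemes and algorithms

**Lemma 6.1.** *Fix $r$. For all large $k$, one can construct in time polynomial in $k$ a scheme with $\lambda_i\le(1+o(1))k^{-1/r}$ and $n_i\le k^{1/(2r)}$ for every $i$.*

*Proof.* Let $b=\lfloor k^{1/(2r)}\rfloor$, and let $q$ be the largest prime with

$$q^r\bigl(1+(3r)^r/b\bigr)\le k.$$

By the prime number theorem, $q=(1-o(1))k^{1/r}$. In particular, $r\le b\le q$ for large $k$.

Choose $I\subseteq\mathbb F_q$ of size $b$. The *points* are the elements of $I\times\mathbb F_q$, arranged in $b$ columns. Divide each column into $y=\lceil q/\lfloor b/r\rfloor\rceil\le3rq/b$ chunks of at most $b/r$ points. Form two kinds of *blocks*:

- the graph over $I$ of each polynomial of degree less than $r$;
- the union of each sequence of $r$ chunks whose first two lie in the same column.

There are at most $q^r+(by)^r/b\le k$ blocks, each with at most $b$ points. Any set of at most $r$ points lies in a block. If its points are in distinct columns, interpolation gives a block of the first kind. Otherwise a block of the second kind contains it.

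Give each block its own picker. Let $\lambda$ be the distribution of the set of blocks containing a uniformly random point. This is a scheme with $\lambda_i\le1/q$ and $n_i\le b$. ∎

*Proof of Proposition 3.1.* Draw $r$ independent sets from a scheme. They always share a picker, so the union bound gives $\sum_i\lambda_i^r\ge1$.

For $p\le r$, the $\ell_p$ norm of the loads is at least their $\ell_r$ norm, hence at least 1. The scheme supported on $\{1\}$ attains this. This proves (a).

For $p\ge r$, the $\ell_p$ norm is at least $k^{1/p-1/r}$ by Hölder's inequality, and at most $k^{1/p}\max_i\lambda_i$. Together with Lemma 6.1, this proves (b).

For (c), first let $k\le r$. If all loads were below 1, each picker would be missing from some set in the support. These $k$ sets would have no common element, which is impossible.

Now put $k_j=1+q+\dots+q^j$ and let $k=k_r$. The projective space of dimension $r$ over $\mathbb F_q$ has $k_r$ points and $k_r$ hyperplanes. Each hyperplane has $k_{r-1}$ points, and any $r$ points lie in one. Using hyperplanes as blocks gives a scheme with all loads $k_{r-1}/k_r$. For $q=1$, use the $r$-subsets of $r+1$ points.

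Conversely, suppose all loads are below $k_{r-1}/k_r$, which is below $1/q$. By averaging, some set in the support has at most $k_{r-1}-1$ elements. If $J\subseteq[k]$ has $|J|\le k_j-1=qk_{j-1}$, then $\mathbb E|J\cap F|<k_{j-1}$. So some $F$ in the support has $|J\cap F|\le k_{j-1}-1$. Repeating this, we find $r$ sets whose intersection has at most $k_0-1=0$ elements, a contradiction. ∎

*Proof of Theorem 4.1.* Use the scheme of Lemma 6.1, or a single picker for the finitely many $k$ that the lemma omits. By (1) and (2), every tour has length at most

$$\bigl((\alpha+o(1))k^{1-1/r}+k^{1/(2r)}\bigr)\mathrm{OPT}_\infty .$$

The second term is of lower order because $r\ge2$. ∎

*Proof of Theorem 4.2.* Use a fixed rational scheme sufficiently close to an optimal one. We have $n_i\le2^{k-1}$, and $L\le\alpha k^{1-1/p}\mathrm{OPT}_p$ by (1). Taking the $\ell_p$ norm of (2) gives the bound.

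On a unit star with $n$ items, $\alpha=1$, $D=1/2$ and $\mathrm{OPT}_p\ge n/k$. The additive term is at most $\varepsilon\,\mathrm{OPT}_p$ once $n\ge k^22^k/\varepsilon$. Smaller instances have boundedly many distinct orders and are solved by enumeration. Halving $\varepsilon$ completes the proof. ∎

*Proof of Theorem 4.3.* The optimum is zero exactly when all orders are singletons and there are at most $k$ items, and this case is trivial. Otherwise, we try polynomially many powers of two for a parameter $B$ and keep the best feasible result. One of them satisfies $\mathrm{OPT}_\infty\le B\le2\,\mathrm{OPT}_\infty$, and we analyze that one.

Join two items if their distance is at most $B$. Each optimal tour, and hence each order, lies in one component. For a component $G$ with minimum spanning tree weight $M_G$, set $k_G=\max\{1,\lceil M_G/(2B)\rceil\}$. If $j$ optimal tours serve $G$, then $M_G\le jB+(j-1)B$, so $k_G\le j$. Therefore $\sum_Gk_G\le k$.

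Double the spanning tree of $G$, shortcut it to a tour, and cut that tour into $a=\lfloor k_G^{1/r}\rfloor$ equal arcs. Each arc has length at most $4k_GB/a\le8k^{1-1/r}B$. Give two orders to the same picker exactly when they meet the same set of arcs. This uses at most $a^r\le k_G$ pickers.

Each picker chooses one assigned order and tours one of its items from each arc, at cost at most $rB$. At each of these items, the picker detours along the whole arc and back. The total length is at most $rB+16rk^{1-1/r}B\le34rk^{1-1/r}\mathrm{OPT}_\infty$. ∎

### 6.2 Normalizing the cut gap

A *pair system* on a finite set $V$ is a multiset $\Omega$ of ordered pairs (tail, head) that is invariant under reversal. Loops are allowed, and copies of a pair count as distinct elements. Let $\pi$ be the uniform distribution on $\Omega$. For $T\subseteq V$, define

$$m(T)=\pi(\text{tail}\in T),\qquad \mathrm{cut}(T)=\pi(\text{tail}\in T,\ \text{head}\notin T).$$

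**Lemma 6.2.** *Fix $0<\kappa\le\eta$ and $h\ge1$. For every sufficiently large integer $Q$, it is NP-hard to distinguish the following pair systems.*

- **Yes.** *Some $S$ has $\eta/2\le m(S)\le1-\eta/2$ and $\mathrm{cut}(S)\le2/Q$.*
- **No.** *Every $T$ with $\kappa\le m(T)\le1-\kappa$ has $\mathrm{cut}(T)\ge h/Q$.*

*Proof.* Apply Theorem 3.2 with $H=\lceil8h/\kappa\rceil$. We may assume $W\ge1$. Let $Q\ge6W/\kappa$. Put into $\Omega$ exactly $\lceil\nu^2w(vv')\rceil$ copies of each ordered pair $(v,v')$ of distinct vertices, and $Q\nu$ loops at each vertex.

There are $Q\nu^2$ loops and at most $3W\nu^2$ other pairs. Hence $Q\nu^2\le|\Omega|\le2Q\nu^2$, and $m(T)$ differs from $|T|/\nu$ by at most $\kappa/2$.

In the satisfiable case, at most $2\nu^2$ pairs leave $S$, so $\mathrm{cut}(S)\le2/Q$. In the unsatisfiable case, let $\kappa\le m(T)\le1-\kappa$. Then $\kappa/2\le|T|/\nu\le1-\kappa/2$, so $w(\partial T)\ge H\kappa/4\ge2h$. It follows that $\mathrm{cut}(T)\ge h/Q$. ∎

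**Remark 6.3.** This is our only use of Theorem 3.2, and Lemma 6.2 also follows from SSEH. Under SSEH, the main theorem of Raghavendra, Steurer and Tulsiani [17] gives the following for symmetric distributions on pairs. For each $\kappa$ there is $c>0$ such that, for all small $\delta$, it is NP-hard to distinguish these cases:

- some $S$ has $m(S)=1/2$ and $\mathrm{cut}(S)\le\delta$;
- every $T$ with $\kappa/2\le m(T)\le1-\kappa/2$ has $\mathrm{cut}(T)\ge c\sqrt\delta$.

Choose $\delta$ with $c/\sqrt\delta\ge h+1$, and let $Q\ge1/\delta$. Mix in loops distributed according to $m$, so that all cuts are multiplied by $1/(\delta Q)$. Then round to a pair system of polynomial size, with total variation error at most $\min\{1/Q,\kappa/2\}$. This gives the lemma.

### 6.3 Choosing endpoints

Let $\mathrm{KL}$ denote relative entropy, with natural logarithms. In this subsection, $\Omega$ is a No instance of Lemma 6.2. The first lemma shows that a slightly biased random pair still has an almost unbiased endpoint.

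**Lemma 6.4.** *Let $P$ be a distribution on $\Omega$, and let $K=\mathrm{KL}(P\|\pi)$. There is a coupling of $e\sim P$ and $v\sim m$ such that*

$$\Pr[v\text{ is not an endpoint of }e]\le3\sqrt{\kappa K}+(1+Q/h)K.$$

*Proof.* Build a flow network with capacity $P(e)$ from the source to each $e\in\Omega$. Give infinite capacity from $e$ to its endpoints, and capacity $m(v)$ from each $v\in V$ to the sink.

Let $E_T$ be the set of pairs with both endpoints in $T$. A finite cut whose source side meets $V$ in $T$ has capacity at least $1-P(E_T)+m(T)$. So there is a flow of value at least $1-\Delta$, where

$$\Delta=\max_{T\subseteq V}\bigl(P(E_T)-m(T)\bigr).$$

Matching the unused mass arbitrarily extends the flow to a coupling that fails with probability at most $\Delta$.

It remains to bound $\Delta$. We use the standard inequality $\sum_e(\sqrt{P(e)}-\sqrt{\pi(e)})^2\le K$. By the triangle inequality in $\ell_2$, every $E\subseteq\Omega$ satisfies $|\sqrt{P(E)}-\sqrt{\pi(E)}|\le\sqrt K$. Hence

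$$|P(E)-\pi(E)|\le2\sqrt{\pi(E)K}+K.\tag{3}$$

Since $m(T)=\pi(E_T)+\mathrm{cut}(T)$, we must bound $P(E_T)-\pi(E_T)-\mathrm{cut}(T)$. There are three cases.

- If $m(T)<\kappa$, then $\pi(E_T)<\kappa$, and (3) gives at most $2\sqrt{\kappa K}+K$.
- If $m(T)>1-\kappa$, then $\pi(\Omega\setminus E_T)<2\kappa$ by symmetry. Applying (3) to this complement gives at most $3\sqrt{\kappa K}+K$.
- Otherwise $\mathrm{cut}(T)\ge h/Q$, and (3) gives at most $2\sqrt K+K-h/Q$. This is at most $(1+Q/h)K$, because $2\sqrt K\le h/Q+KQ/h$. ∎

For $x,z\in\Omega^t$, let $\mathrm{miss}(x,z)$ be the number of positions $i$ in which the tail of $z_i$ is not an endpoint of $x_i$.

**Lemma 6.5.** *Let $A\subseteq\Omega^t$ have $\pi^t(A)\ge\varepsilon$, and put $\Lambda=\ln(1/\varepsilon)$. There is a coupling of $x$, uniform on $A$, and $z$, uniform on $\Omega^t$, such that*

$$\mathbb E\,\mathrm{miss}(x,z)\le3\sqrt{\kappa t\Lambda}+(1+Q/h)\Lambda .$$

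*Proof.* Generate the positions in order. At step $i$, let $P_i$ be the law of the $i$th entry of a uniform element of $A$, conditioned on the entries $x_1,\dots,x_{i-1}$ already chosen. Let $K_i=\mathrm{KL}(P_i\|\pi)$. Draw $(x_i,v_i)$ from the coupling of Lemma 6.4 for $P_i$. Then draw $z_i$ uniformly among the pairs with tail $v_i$.

The tuple $x$ is uniform on $A$. Conditioned on all earlier steps, $z_i$ is uniform on $\Omega$, so $z$ is uniform on $\Omega^t$. The chain rule for relative entropy gives

$$\sum_i\mathbb EK_i=\ln\frac1{\pi^t(A)}\le\Lambda.$$

By Cauchy–Schwarz, $\sum_i\mathbb E\sqrt{K_i}\le\sqrt{t\Lambda}$. Now sum the bounds of Lemma 6.4 over $i$. ∎

### 6.4 Proof of Theorem 5.3

**Parameters.** There is an absolute constant $c_0$ such that a binomial variable with $t$ trials and success probability in $[\eta/2,1-\eta/2]$ takes each value with probability at most $c_0/\sqrt t$. Let $\Lambda=\ln(1/\varepsilon)$. Choose an integer $g$, then $\kappa>0$, and then $h\ge1$, so that

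$$g\ge\frac{4+5kc_0}{\varepsilon},\qquad \kappa\le\min\Bigl\{\eta,\frac{\varepsilon^2}{144g^2\Lambda}\Bigr\},\qquad h\ge\frac{4g^3\Lambda}{\varepsilon}.$$

Finally, choose an integer $u\ge1$ so large that $Q=g^3u$ is at least $h$ and is admissible in Lemma 6.2. Set $t=g^2u^2$. All these numbers depend only on $k$ and $\varepsilon$.

**Construction.** Take a pair system $\Omega$ from Lemma 6.2. Repeat every pair $k$ times, which changes neither $m$ nor $\mathrm{cut}$. Let $X$ and $Z$ be two copies of $\Omega^t$, so that $N=|\Omega|^t$ is a multiple of $k$. Join $x\in X$ to $z\in Z$ when

$$\mathrm{miss}(x,z)\le u.$$

The graph has polynomial size. The two copies of each tuple are adjacent, so no vertex is isolated.

**Yes case.** Let $S$ be the promised set. The *score* $\sigma$ of a tuple is the number of its tails that lie in $S$. The score of a uniform tuple is binomial, so each value has probability at most $c_0/(gu)$.

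Sort $Z$ by score and cut the list into $k$ equal parts $Z_1,\dots,Z_k$. For $1\le i<k$, let $\theta_i$ be the largest score in $Z_i$. Put $\theta_0=-\infty$ and $\theta_k=+\infty$. Every anchor with $\theta_{i-1}<\sigma(z)<\theta_i$ belongs to $Z_i$.

Let $\chi(x)$ count the entries of $x$ with exactly one endpoint in $S$. Its mean is $2t\,\mathrm{cut}(S)\le4t/Q=4u/g$. Put $x$ into $X_0$ if $\chi(x)>u$, or if $|\sigma(x)-\theta_i|\le2u$ for some $1\le i<k$. Markov's inequality and the bound on each score value give

$$\frac{|X_0|}{N}\le\frac4g+(k-1)(4u+1)\frac{c_0}{gu}\le\frac{4+5kc_0}{g}\le\varepsilon .$$

Put every other $x$ into the part $X_i$ for which $\theta_{i-1}<\sigma(x)<\theta_i$. Its copy in $Z$ lies in $Z_i$, so $|X_i|\le|Z_i|$.

Let $x\in X_i$ with $i\ge1$, and let $z$ be a neighbor of $x$. The tails of $x_j$ and $z_j$ can lie on different sides of $S$ only if position $j$ is a miss or $x_j$ crosses $S$. Hence $|\sigma(x)-\sigma(z)|\le2u$. Since $x\notin X_0$, it follows that $\theta_{i-1}<\sigma(z)<\theta_i$, and so $z\in Z_i$. Thus all neighbors of $Z_i$ lie in $X_0\cup X_i$.

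**No case.** Let $A\subseteq X$ have at least $\varepsilon N$ elements. The coupling of Lemma 6.5 satisfies

$$\mathbb E\,\mathrm{miss}(x,z)\le3gu\sqrt{\kappa\Lambda}+\frac{2g^3u\Lambda}{h}\le\frac{\varepsilon u}4+\frac{\varepsilon u}2 .$$

By Markov's inequality, $x$ and $z$ are nonadjacent with probability at most $3\varepsilon/4$. Since $x\in A$ and $z$ is uniform, fewer than $\varepsilon N$ anchors have no neighbor in $A$. Every set of at least $\varepsilon N$ anchors therefore has an edge to $A$. ∎

### 6.5 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Let $\delta<\min\{1/r,2^{-k}\}$ be a small positive constant, and let $b$ be a large constant integer. Take the graph of Theorem 5.3 with parameter $\delta$. Replace each $x\in X$ by a *group* of $b^2$ items, giving $n=Nb^2$ items in total. A nonempty set of at most $r$ items is an order if their groups have a common neighbor in $Z$.

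We place the items in one of three ways.

- **Unit star.** Each item has its own spoke.
- **Aisle store.** There are $n$ aisles of length 1, within a total width of 1. Each item is at the midpoint of its own aisle, and the depot is at a front corner.
- **Grid store.** Group $j$, for $0\le j<N$, occupies $\{jb+1,\dots,jb+b\}\times\{1,\dots,b\}$. The depot is at the origin.

In each case, distinct items are at distance at least 1. So a tour through $\ell$ items has length at least $\ell-1$, with or without the depot. Also, $D\le2n/b$.

Any $a$ groups can be toured from the depot with length at most $ab^2+4n/b$. This is immediate for the star and the aisles. On the grid, walk along the horizontal axis and back, at cost $2Nb$. Sweep each required group in a detour of length at most $b^2+2b$.

*Yes case.* Choose a common neighbor for each order, and assign the order to picker $i$ if that anchor lies in $Z_i$. Picker $i$ needs only the groups in $X_0\cup X_i$. Hence

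$$\mathrm{OPT}_p\le k^{1/p}\Bigl(\frac1k+\delta+\frac4b\Bigr)n.\tag{4}$$

*No case.* We first show that any $r$ sets of at least $\delta n$ items each are all met by a single order. Each set touches at least $\delta N$ groups, so fewer than $\delta N$ anchors have no neighbor among those groups. Since $r\delta<1$, some anchor has such a neighbor for all $r$ sets. Choosing one item of each set from a neighboring group gives the order.

Now take any solution. The *type* of an item is the set of pickers whose orders contain it. Call a type *popular* if at least $\delta n$ items have it. By the previous paragraph, any $r$ popular types are all represented in a single order. The picker of that order belongs to all of them.

At least $(1-2^k\delta)n$ items have popular types. The type of a uniformly random such item is therefore distributed according to a scheme $\lambda$. Picker $i$ visits at least $(1-2^k\delta)\lambda_in$ items. By the definition of $\rho_p$,

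$$\mathrm{OPT}_p\ge(1-2^k\delta)\,k^{1/p-1}\rho_p(k,r)\,n-k.\tag{5}$$

As $\delta\to0$ and $b\to\infty$, the ratio of the bounds (5) and (4) tends to $\rho_p(k,r)$, and $CD/n$ tends to zero. Both limits are uniform in $N$. For suitable constants $\delta$ and $b$, an algorithm with the stated guarantee would distinguish the two cases. ∎

*Proof of Theorem 5.2.* Take the graph of Theorem 5.3 with parameter $\delta\le1/k$, and let $X$ be the items of a unit star. Each anchor becomes an order consisting of its neighbors. Add extra units of one of these items so that every order has $N$ units. The cap then forces each picker to take exactly $N/k$ orders.

In the Yes case, give $Z_i$ to picker $i$. The total length is at most $(1+k\delta)N$.

In the No case, each picker has at least $\delta N$ anchors, so fewer than $\delta N$ items are adjacent to none of them. The total length is at least $k(1-\delta)N$. The ratio of the two bounds tends to $k$ as $\delta\to0$. ∎

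## 7 CONCLUSIONS

Keeping orders whole leaves the total walking distance approximable within a constant, but it changes the balancing problem completely. Given Theorem 3.2 or SSEH, and unless $\mathrm P=\mathrm{NP}$, the best ratio for the longest tour is $\Theta(k^{1-1/r})$ for fixed $r$. With a depot, the leading constant is 1 on trees, in aisle stores and in planar stores. A better guarantee must therefore use additional structure in the orders or the store.

Two questions remain. Can the additive term in Theorem 4.2 be removed on all trees and planar stores? What is the leading constant in general metrics with a depot, where our bounds place it between 1 and $3/2$?
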